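# ASYMPTOTICALLY EXACT EFFICIENCY OF THE ALGORITHM "CAPACITY" FOR THE MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The algorithm Capacity of Edmonds and Karp always augments along a path of largest capacity. On a network with $m$ arcs, $m$ iterations are known to divide the distance to the maximum flow value by at least $e$, and Queyranne showed that this rate has the right order. We determine the asymptotic worst-case constants. Call a run monotone if its augmentations never increase, as happens with the usual labeling implementations. For monotone runs we replace the long-run factor $e$ by $16$, and we show that $16$ is best possible in this class. When ties may be broken arbitrarily, we show that $e$ is best possible. For integer capacities of average at most $U$, the worst-case number of iterations, as $m$ and $U$ tend to infinity, is $(\frac14+o(1))\,m\log_2U$ over monotone runs and $(1+o(1))\,m\ln U$ over all runs.

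**Key words.** Maximum flow, widest augmenting path, rate of convergence, tie-breaking, worst-case analysis.

## 1. INTRODUCTION

Let $N=(V,A,c)$ be a directed network with source $s$, sink $t$, positive real capacities and $m=|A|$ arcs. Parallel arcs are allowed. The value $v(x)$ of a flow $x$ is its net outflow from $s$, and $v^*$ is the maximum value of a feasible flow. Let $\hat A$ consist of the arcs $a\in A$ and their reverses $\bar a$. A feasible flow $x$ gives them the residual capacities $c_x(a)=c(a)-x(a)$ and $c_x(\bar a)=x(a)$. A *cut* is a set $S$ of vertices containing $s$ but not $t$, and $c(S)$ is the total capacity of the arcs of $A$ leaving it. At most $m$ arcs of $\hat A$ leave $S$, and

$$\sum_{a\in\hat A\text{ leaving }S}c_x(a)=c(S)-v(x).\tag{1}$$

The capacity of an elementary $(s,t)$-path in $\hat A$ is the least residual capacity of its arcs. The algorithm Capacity [3] augments the flow along a path of largest capacity, for as long as this capacity is positive. A *run* is a sequence of flows $x^0,x^1,\dots$ obtained in this way, with any choice among tied paths. We write $v^h=v(x^h)$, with $v^h=v^*$ after termination, and call $\delta_h=v^h-v^{h-1}$ the *amount* of iteration $h$.

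A run is *monotone* if $\delta_1\ge\delta_2\ge\cdots$. The usual labeling methods, of Dijkstra or Prim type, produce only monotone runs. Indeed, they return a path each of whose initial segments has largest capacity among the paths from $s$ to its endpoint. Let $S$ be the set of vertices reachable from $s$, before iteration $h$, by arcs of residual capacity greater than $\delta_h$. Such a path cannot return to $S$ after leaving it. Hence no arc leaving $S$ gains residual capacity, and $\delta_{h+1}\le\delta_h$. The same conclusion holds for any implementation whenever the chosen path has only one arc of least residual capacity.

The analysis of Edmonds and Karp [3], in the form given by Queyranne [5], shows that every run satisfies

$$v^*-v^h\le\Big(1-\frac1m\Big)^h(v^*-v^0)\le e^{-h/m}(v^*-v^0).\tag{2}$$

For integer capacities at most $U$ this yields the familiar bound of $O(m\log U)$ iterations [1]. Zadeh [6] observed that no bound independent of the capacities was known. Queyranne [5] proved that none exists: Capacity always converges to a maximum flow, but it runs forever on a certain network with 19 arcs. There, $m$ iterations divide $v^*-v^h$ by about $9349$. By rounding the capacities he obtained a lower bound of about $0.038\,m\log_2U$ iterations, while (2) gives about $0.693\,m\log_2U$. Later studies of non-termination, such as those of Zwick [7] and of Backman and Huynh [2], concern unrestricted augmenting paths. We know of no earlier improvement of the exponent in (2), and of no example approaching it.

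We show that the true constant depends on the treatment of ties. For monotone runs, the base $e$ in (2) can asymptotically be replaced by $16$, and by nothing larger. For arbitrary runs it cannot be replaced by any larger number. The corresponding coefficients of $m\log_2U$ are $1/4$ and $\ln2$. The new upper bound applies to every monotone implementation. The lower bounds make their own choices among tied paths, so they do not determine the constant of any one fixed implementation.

Section 2 constructs the slow runs. Section 3 proves the new convergence theorem. Section 4 treats integer capacities.

## 2. Two families of bad networks for Capacity

Put $r=(\sqrt5-1)/2$. Call an infinite run *periodic* if it starts from the zero flow and there are positive integers $\ell,k$ such that, for all large $h$, iterations $h$ and $h+\ell$ use the same path and $\delta_{h+\ell}=r^k\delta_h$. Its *pace* is

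$$\pi=\frac{\ell}{m\,k\ln(1/r)}.$$

Thus, for some constant $\kappa>0$ depending on the run,

$$v^*-v^h\ge\delta_{h+1}\ge\kappa\,e^{-h/(\pi m)}.\tag{3}$$

We use the following result of Queyranne [5, Section 2]: *there is a network with 19 arcs, and a run on it from the zero flow, whose amounts are $1,r,r,r^2,r^3,\dots$ and whose paths repeat with period three from the third iteration on.*

A few copies of this network will supply augmentations of prescribed amounts, which we route through a much larger network to adjust its residual capacities. The idea of recharging arcs from a non-terminating subnetwork appears in [2], where the paths need not have largest capacity.

### Schedules

Consider a directed graph whose arcs are of two kinds, *wide arcs* and *channels*. It has two further distinguished vertices $s',t'$ and contains the wide arcs $(s,s')$ and $(t',t)$. Each channel has a *level*.

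A *step* consists of a positive amount and an elementary $(s,t)$-path. The path may use wide arcs forwards, channels in either direction, and a fictitious arc $(s',t')$. A channel used forwards has its level lowered by the amount, and a channel used backwards has its level raised by the amount. A step using the fictitious arc is a *tick*.

A *schedule* is a choice of initial levels and an infinite sequence of steps with the following properties.

- **(S1)** Levels stay nonnegative. Each channel either starts at level $0$ or never exceeds its initial level.
- **(S2)** For each step there is a cut $S$, containing $s'$ but not $t'$, such that all arcs between $S$ and its complement (apart from the fictitious one) are channels leaving $S$. Just before the step, their levels are at most its amount.
- **(S3)** The amount of a tick is at most that of every earlier step.
- **(S4)** After finitely many steps, none of which is a tick, a block of $\ell_0$ steps is repeated forever. At each repetition the amounts are multiplied by $\Lambda=r^{k/d}$, where $k,d$ are positive integers.

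**Lemma 1:** Suppose that a schedule has $m_0$ arcs and $J$ ticks per block. Then some network with $m=m_0+19dJ$ arcs has a periodic run of pace at least $\ell_0/(m\ln(1/\Lambda))$. If the amounts of the schedule never increase, the run is monotone.

**Proof:** For each tick of the first $d$ blocks, insert from $s'$ to $t'$ a copy of Queyranne's network, with capacities multiplied by the amount $z$ of that tick. The copy follows the run quoted above. It is responsible for this tick and for its repetitions every $d$ blocks, whose amounts are $zr^k,zr^{2k},\dots$

Let $B$ exceed the sum of all scheduled amounts and of the maximum flow values of all copies. Give the wide arcs capacity $B$. Represent a channel from $u$ to $w$ of positive initial level by an arc $(u,w)$ with that capacity. Represent one of initial level $0$ by an arc $(w,u)$ of capacity $B$. Start from the zero flow. In both cases the level is the residual capacity from $u$ to $w$, and (S1) makes all the prescribed changes feasible.

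Before a scheduled step of amount $\delta$, do the following for as long as some copy has its next amount greater than $\delta$. Choose a copy with largest next amount, resolving ties in a fixed order, and perform its next augmentation, extended by $(s,s')$ and $(t',t)$. Call these augmentations *idle*; they change no level. Then perform the scheduled step.

If the step is a tick, replace the fictitious arc by the next path of the responsible copy. This path has capacity exactly $\delta$. Indeed, all larger augmentations of the copy have been made. One of amount $\delta$ has not been used by an earlier tick, and by (S3) it has not been idle.

Each copy has an $(s',t')$-cut whose leaving residual capacities are at most its next amount. Take the union of these cuts with the set $S$ of the current or upcoming scheduled step. No residual capacity leaving this union exceeds the amount about to be sent. So every augmentation, idle or scheduled, saturates a path of largest capacity, and we have a run of Capacity. If the scheduled amounts never increase, the idle amounts fall in order between them, and the run is monotone.

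After a given step, a copy has made exactly those of its augmentations which served as ticks or which exceed the least amount scheduled so far. Eventually, a shift by $3d$ blocks multiplies this least amount by $r^{3k}$, and so advances each copy by $3k$ iterations. Hence the run is periodic, with factor $r^{3k}=\Lambda^{3d}$ and at least $3d\ell_0$ iterations per period. ∎

### Monotone runs

**Proposition 2:** For every $\pi_0<1/\ln16$ there is a monotone periodic run of pace greater than $\pi_0$.

**Proof:** Fix a rational power $\lambda<1/2$ of $r$, and let $n$ be large. Take vertices $u_0,\dots,u_n$, $w_1,\dots,w_{3n}$ and $u'_0,\dots,u'_n$, with wide arcs $(s,u_i)$ and $(u'_i,t)$. Put $s'=u_0$ and $t'=u'_n$. For $1\le i\le n$ and $0\le j<n$, write $w=w_{i+2j}$ and introduce four channels:

- in the first layer, $(u_{i-1},w)$ of type X and $(u_i,w)$ of type Y;
- in the second layer, $(w,u'_i)$ of type X and $(w,u'_{i-1})$ of type Y.

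The first round begins with $n^2$ steps of amount $1-\lambda$, along the paths $s,u_{i-1},w_{i+2j},u'_i,t$. These lower every X-channel once. It ends with $n$ ticks of amount $\lambda(1-\lambda^2)$, one for each $j$, along

$$s,\ u_n,\ w_{n+2j},\ u_{n-1},\ \dots,\ w_{1+2j},\ u_0,\ u'_n,\ t.$$

The ticks lower every Y-channel of the first layer once, and raise every X-channel of that layer once. Table 1 gives the levels.

| | first layer, X | first layer, Y | second layer, X | second layer, Y |
|---|---|---|---|---|
| initially | $1-\lambda$ | $\lambda$ | $1-\lambda^2$ | $\lambda^2$ |
| before the ticks | $0$ | $\lambda$ | $\lambda(1-\lambda)$ | $\lambda^2$ |
| after the ticks | $\lambda(1-\lambda^2)$ | $\lambda^3$ | $\lambda(1-\lambda)$ | $\lambda^2$ |

*Table 1: Levels during the first round.*

The last line is $\lambda$ times the first, with the layers exchanged. The second round is therefore like the first, with amounts multiplied by $\lambda$ and with the ticks acting on the second layer, along

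$$s,\ u_0,\ u'_n,\ w_{n+2j},\ u'_{n-1},\ \dots,\ w_{1+2j},\ u'_0,\ t.$$

These two rounds form a block, with $\Lambda=\lambda^2$.

Since $1-\lambda\ge\lambda(1-\lambda^2)\ge\lambda(1-\lambda)$, the amounts never increase and no level exceeds its initial value. For (S2) in the first round, cut the first layer before the ticks, using $\lambda\le1-\lambda$, and cut the second layer during the ticks. Exchange the layers in the second round.

Lemma 1 gives a network with $4n^2+O_\lambda(n)$ arcs and a monotone run of pace at least

$$\frac{n^2}{(4n^2+O_\lambda(n))\ln(1/\lambda)}.$$

Take $\lambda$ close to $1/2$, and then $n$ large. ∎

### Arbitrary runs

To approach (2), nearly all arcs must lie in one cut and have nearly equal levels. We empty a small fraction of them, one at a time. We then collect what remains in the others and redistribute it evenly, by a negligible number of large augmentations.

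**Proposition 3:** For every $\pi_0<1$ there is a periodic run of pace greater than $\pi_0$.

**Proof:** Fix a positive integer $d$, and put $\lambda=r^{1/d}$ and $\varepsilon=1-\lambda$. Implied constants in this proof may depend on $d$. For a large integer $H$ let

$$n=6H^2,\qquad G=\lceil\lambda H+3/\varepsilon\rceil\le H,\qquad z=G-\lambda H,\qquad n'=n-G+1.$$

Note that $z=O(1)$ and $z-\lambda\ge2/\varepsilon$.

*The graph.* The *band* consists of the channels $(u_i,w_{i+j})$ for $1\le i\le n$ and $0\le j\le H$. We call $j$ the row and $i$ the position of such a channel. There are further vertices $u,w,o,t_1,t_2,s',t'$. The wide arcs are

$$(s,u_i),\ (u_i,u),\ (u,u_i),\ (w_i,w),\ (w,w_i),\ (w_i,o)$$

for all applicable $i$, together with $(s,s')$, $(t',t)$, $(t',t_1)$, $(t',t_2)$, $(t_1,t)$ and $(t_2,t)$. Finally, there are parallel channels $(o,t_1)$, called *gates*, and parallel channels $(o,t_2)$, called *stores*, specified below. Two cuts are available for (S2). One is crossed by the band, and the other by the gates and stores.

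The *upward zigzag* on the positions $[a,b]$ of row $j$ is the path

$$u_b,\ w_{b+j},\ u_{b-1},\ \dots,\ u_a,\ w_{a+j}.$$

It lowers these positions and raises positions $[a,b-1]$ of row $j+1$. The *downward zigzag*

$$u_a,\ w_{a+j},\ u_{a+1},\ \dots,\ u_b,\ w_{b+j}$$

lowers the same positions and raises positions $[a+1,b]$ of row $j-1$.

*A round.* Amounts and levels are expressed in a unit which is multiplied by $\lambda$ from each round to the next. At the start of a round, rows $1,\dots,H$ have level $1$, while row $0$ and the gates have level $0$. There are five phases. In phases 2 to 5 we describe only the passage through the band. The path comes directly from $s$, and continues through $o$ and a store or gate to $t$. Each step of phase 2 has its own store, and each step of phases 3 to 5 has its own gate. These are reused in later rounds.

1. *Loading.* Ticks, described below, bring each gate to a level equal to the amount of its step. They do not touch the band.

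2. *Slow steps.* For $1\le j\le G$, reserve positions $[1,n-j+1]$ of row $H-G+j$. Empty every other channel of rows $1,\dots,H$ by a separate step of amount $1$.

3. *Gathering.* For $j=1,\dots,G-1$, send the amount $j$ along the upward zigzag on the reserved positions of row $H-G+j$. Just before this step they have level $j$, the largest level in the band. The step empties them and brings the reserved positions of the next row to level $j+1$. At the end, positions $[1,n']$ of row $H$ have level $G$, and the rest of the band is empty.

4. *Spreading.* For $j=1,\dots,H$, send the amount $G-j\lambda$ along the downward zigzag on positions $[j,n']$ of row $H-j+1$. Their level falls from $G-(j-1)\lambda$ to $\lambda$. At the end, positions $[H+1,n']$ of row $0$ have level $z$. Every channel of rows $1,\dots,H$ has level $\lambda$, except for fewer than $2H^2$ empty ones, the *holes*. The indices of the two ends of a hole are both at most $H$ or both greater than $n-H$.

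5. *Repair.* Assign to each hole $(u_i,w_j)$ two positions $a,b\in(H,n-H]$ of row $0$, all these positions being distinct. This is possible since $n-2H\ge4H^2$. For each hole, send $z$ along the elementary path
$$u_a,\ w_a,\ w,\ w_j,\ u_i,\ u,\ u_b,\ w_b.$$
Next, empty each remaining nonempty channel of row $0$ by a step of amount $z$. Finally, lower each former hole by a step of amount $z-\lambda$.

The band and the gates are now in their starting state, expressed in the next unit. Phases 3 to 5 have $O(H^2)$ steps, of total amount $O(H^2)$. The number of slow steps is

$$\sigma=n(H-G)+G(G-1)/2=\varepsilon nH+O(H^2).$$

*Details of the loading.* A gate which must reach level $y$ receives $\lceil y/\varepsilon\rceil$ pairs of ticks. There are $O(H^2)$ pairs in all, so for large $H$ we can assign distinct stores to them. The first tick of a pair has amount $1/\lambda$ and path $s,s',t',t_1,o,t_2,t$. It raises the gate and lowers the store. The second has amount $1/\lambda-y/\lceil y/\varepsilon\rceil$ and path $s,s',t',t_2,o,t_1,t$. It raises the store and lowers the gate.

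Perform all the first ticks, and then the second ticks in nonincreasing order of amount. All these amounts lie in $[1,1/\lambda]$, because $1/\lambda\ge1+\varepsilon$. Every step of an earlier round has amount at least $1/\lambda$ in the present unit, so (S3) holds.

In each round a given store suffers a net loss $\eta\in[1,1+\varepsilon]$, from its slow step and from at most one pair of ticks. Give it level $\eta/\varepsilon$ at the start of the round. It then ends at $\lambda\eta/\varepsilon$, as periodicity requires. It never exceeds its starting level, which is at most $2/\varepsilon$. It stays nonnegative, since $1/\varepsilon\ge1/\lambda$.

*The cuts.* In phases 1 to 3, no level in the band exceeds the current amount. In phases 4 and 5 the amounts never increase and are at least $2/\varepsilon$. The only nonempty gates are then those of the present and later steps of the round. So no gate or store exceeds the current amount. This proves (S2).

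*The start.* Begin the schedule at phase 4 of a preliminary round, with the band and stores at the levels they have at that point. The steps of this incomplete round use additional gates, each initially at the amount of its step and never used again. The ordinary gates start at $0$. The only nonempty channels of the band start at $G$, which they never exceed. Thus (S1) holds, and (S4) holds with one round per block and $\Lambda=\lambda$.

Lemma 1 gives a network with $nH+\sigma+O(H^2)=(1+\varepsilon)nH+O(H^2)$ arcs, and we have $\ell_0\ge\sigma$. As $H\to\infty$, the resulting lower bound on the pace tends to

$$\frac{\varepsilon}{(1+\varepsilon)\ln(1/\lambda)},$$

which tends to $1$ as $d\to\infty$. ∎

## 3. Rate of convergence

**Theorem 4:**

(a) There is an absolute constant $C$ such that every monotone run of Capacity, with real capacities and any feasible initial flow, satisfies for all $h$

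$$v^*-v^h\le16^{-h/m+C(1+\sqrt{h/m})}\,(v^*-v^0).$$

(b) For every $b>16$, some network has a monotone run from the zero flow with $v^*-v^h\ge b^{-h/m}$ for all large $h$.

(c) For every $b>e$, some network has a run from the zero flow with $v^*-v^h\ge b^{-h/m}$ for all large $h$.

**Proof:** Parts (b) and (c) follow from (3) and Propositions 2 and 3. The rest of this section proves (a). All implied constants are absolute.

The idea is to measure residual capacities in units of the current amount. In a monotone run they then grow continuously and jump only by integers, so their fractional parts turn around a circle. An arc can spend much of its time just below $1$ only if it is large at other times. Flow conservation limits how many arcs can be large.

We may assume $v^0<v^*$, and scale the data so that $v^*-v^0=m$. Fix a maximum flow $x^*$. For $\tau\ge0$, let $n(\tau)$ be the number of iterations of amount at least $e^{-\tau}$. They form an initial segment of the run; let $x_\tau$ be the flow after them. The vertices reachable from $s$ by arcs with $c_{x_\tau}(a)\ge e^{-\tau}$ form a cut $S_\tau$. For $a\in\hat A$, let $\chi_a(\tau)$ be $1$ if $a$ leaves $S_\tau$ and $0$ otherwise. Put

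$$y_a(\tau)=e^\tau c_{x_\tau}(a),\qquad y^*_a(\tau)=e^\tau c_{x^*}(a),\qquad g(\tau)=e^\tau\big(v^*-v(x_\tau)\big).$$

If $\chi_a=1$, then $y_a<1$. By (1),

$$v(x_\tau)\le v^*\le c(S_\tau)\le v(x_\tau)+me^{-\tau}.\tag{4}$$

Between augmentations we have $y_a'=y_a$ and $g'=g$. An augmentation at a time $\tau>0$ has amount exactly $e^{-\tau}$. It changes each $y_a$ by an integer and decreases $g$ by $1$. Since $n(0)\le m-g(0)$, it follows that

$$n(L)\le m+\int_0^Lg\,d\tau\qquad(L\ge0).\tag{5}$$

Fix $L$ and put $T=1+\sqrt L$. We average over the future cuts:

$$\theta_a(\tau)=\frac1T\int_\tau^\infty e^{-(\sigma-\tau)/T}\chi_a(\sigma)\,d\sigma\in[0,1].$$

This function is Lipschitz, with $\theta_a'=(\theta_a-\chi_a)/T$ almost everywhere. By (1) and (4),

$$\sum_a\chi_a(\sigma)c_{x^*}(a)=c(S_\sigma)-v^*\le me^{-\sigma}.$$

Therefore

$$R(\tau):=\sum_{a\in\hat A}\theta_a(\tau)\,y_a^*(\tau)\le m/T.\tag{6}$$

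Define the following nonnegative Lipschitz functions of $\theta\in[0,1]$, with $\mu(0)=20$:

$$\alpha=\max\Big(1-\theta,\frac1{16}\Big),\quad\mu=\min\Big(\frac1\theta,20\Big),\quad p=\frac\mu\alpha,\quad q=\mu\Big(\frac1\alpha-1+\ln\alpha\Big).$$

We shall estimate in two ways the quantities

$$F_a=\big(p(\theta_a)\chi_a-q(\theta_a)\big)\,y_a.$$

**Lemma 5:** We have $q(\theta)\le16\theta$. If $\theta_0,\dots,\theta_k\in[0,1]$ have sum $1+\zeta$ with $\zeta\ge0$, then

$$p(\theta_0)-\sum_{i=0}^kq(\theta_i)\ge\ln16-O(\zeta).$$

**Proof:** On $[0,1)$ let

$$E(\theta)=\frac{-\ln(1-\theta)}\theta=\sum_{j\ge0}\frac{\theta^j}{j+1},\qquad Q(\theta)=\frac1{1-\theta}-E(\theta)=\sum_{j\ge1}\frac{j\,\theta^j}{j+1}.$$

The series show that $E$ is convex, that $Q$ is superadditive, and that $Q(\theta)\le\theta/(1-\theta)$.

The function $1/\alpha-1+\ln\alpha$ is nonnegative and decreasing on $(0,1]$. Since $\alpha\ge1-\theta$ and $\mu\le1/\theta$, we get $q\le Q$. This proves $q(\theta)\le16\theta$ for $\theta\le15/16$. Beyond that point $q$ decreases, so the bound persists.

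For the second assertion, decrease $\theta_1,\dots,\theta_k$ by a total of $\zeta$, which is possible because $\theta_0\le1$. As $q$ is Lipschitz, it is enough to treat $\zeta=0$. Note that $p-q=\mu(1-\ln\alpha)$.

If $\theta_0\le1/20$, the left side is at least $20-16>\ln16$. If $\theta_0\ge15/16$, it is at least $1+\ln16-16(1-\theta_0)\ge\ln16$. In the remaining case it is at least

$$\frac1{\theta_0}+E(\theta_0)-Q(1-\theta_0)=E(\theta_0)+E(1-\theta_0)\ge2E(1/2)=\ln16.\qquad∎$$

**Lemma 6:** At every time $\tau\ge0$,
$$\sum_{a\in\hat A}F_a\ge g\ln16-O(m/T).$$

**Proof:** Let $f_a=\max(y_a-y_a^*,0)$. This is the flow $e^\tau(x^*-x_\tau)$ with its negative entries moved to the reverse arcs. So it is a nonnegative flow of value $g$ on $\hat A$. We have $f_a\le y_a\le f_a+y_a^*$. Also $f_a\le y^*_{\bar a}$, since $y_a-y_a^*=y^*_{\bar a}-y_{\bar a}$. The first two inequalities and Lemma 5 give

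$$\sum_aF_a\ge\sum_a\big(p(\theta_a)\chi_a-q(\theta_a)\big)f_a-16R.\tag{7}$$

Decompose $f$ into weighted circuits and weighted $(s,t)$-paths, the paths having total weight $g$ [4]. For a path or circuit $P$, put $\zeta(P)=\sum_{a\in P}\theta_{\bar a}$. The weighted sum of the numbers $\zeta(P)$ is $\sum_af_a\theta_{\bar a}\le R$.

A circuit leaves each cut as often as it enters it, so $\sum_{a\in P}\theta_a=\zeta(P)$. Its contribution to the sum on the right of (7), per unit of weight, is at least $-16\zeta(P)$.

A path leaves each cut once more than it enters it, so $\sum_{a\in P}\theta_a=1+\zeta(P)$. At least one of its arcs has $\chi_a=1$. Lemma 5, with this arc in the role of index $0$, shows that the path contributes at least $\ln16-O(\zeta(P))$ per unit of weight.

The total is at least $g\ln16-O(R)$, and (6) completes the proof. ∎

**Lemma 7:**
$$\sum_{a\in\hat A}\int_0^LF_a\,d\tau\le mL+O(mT).$$

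**Proof:** For $0<z<1$ put $\omega(\theta,z)=\max\big(p(\theta)-\mu(\theta)/z,\,0\big)$. Put $\omega(\theta,0)=0$, and extend $\omega$ with period $1$ in $z$. It vanishes for $0\le z\le\alpha(\theta)$, and $\alpha\ge1/16$. Hence it is bounded, and Lipschitz in $\theta$ uniformly in $z$. Moreover,

$$\int_0^1\omega(\theta,z)\,dz=p(1-\alpha)+\mu\ln\alpha=q(\theta).$$

It follows that

$$\Phi(\theta,y)=\int_0^y\big(\omega(\theta,z)-q(\theta)\big)\,dz$$

has period $1$ in $y$, is bounded, and is Lipschitz in both variables.

Fix an arc $a$ and omit its index. Since $y$ jumps only by integers, $\Phi(\theta(\tau),y(\tau))$ is continuous in $\tau$, and therefore locally Lipschitz. As $|\theta'|\le1/T$, almost everywhere

$$\frac{d\Phi}{d\tau}=y\big(\omega(\theta,y)-q(\theta)\big)+O(1/T).$$

Since $\chi=1$ implies $0\le y<1$, we always have $\chi\,(p(\theta)y-\mu(\theta))\le y\,\omega(\theta,y)$. Using $\chi=\theta-T\theta'$, we obtain

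$$F\le\mu(\theta)\chi+\frac{d\Phi}{d\tau}+O(1/T)=\min(1,20\theta)-T\mu(\theta)\theta'+\frac{d\Phi}{d\tau}+O(1/T).$$

The integral of $\mu(\theta)\theta'$ over any interval has absolute value at most $\int_0^1\mu\le20$. Also $L/T\le T$. So for every interval $I\subseteq[0,L]$,

$$\int_IF_a\,d\tau\le\int_I\min(1,20\theta_a)\,d\tau+O(T).\tag{8}$$

There are $2m$ arcs in $\hat A$, so it remains to show that only one arc of each opposite pair matters. Consider the pair coming from an arc of $A$ of capacity $\gamma$. One of its members, say $a$, has $c_{x^*}(a)\ge\gamma/2$.

On the part of $[0,L]$ where $e^\tau\gamma<1$, we have $F_a\le O(e^\tau\gamma)$, whose integral is $O(1)$. On the remaining interval $y_a^*\ge1/2$. Thus (8) gives

$$\int_0^LF_a\,d\tau\le40\int_0^L\theta_ay_a^*\,d\tau+O(T).$$

For the other member of the pair, (8) gives the bound $L+O(T)$. Summing over the $m$ pairs yields $mL+40\int_0^LR\,d\tau+O(mT)$, and (6) completes the proof. ∎

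We now finish the proof of Theorem 4. Lemmas 6 and 7, together with (5) and (4), show that for every $L\ge0$

$$n(L)\le m\Big(\frac L{\ln16}+C_0(1+\sqrt L)\Big),\qquad v^*-v^{n(L)}\le e^{-L}(v^*-v^0),\tag{9}$$

where $C_0$ is an absolute constant. Given $h$, define $L$ by

$$\frac L{\ln16}=\frac hm-C_0\Big(1+\sqrt{(h/m)\ln16}\Big).$$

If $L\ge0$, then $n(L)\le h$, and so $v^*-v^h\le e^{-L}(v^*-v^0)$. If $L<0$, this last inequality is trivial. Part (a) follows. ∎

## 4. Worst-case constants for integer capacities

Let $I(m,U)$ be the largest number of iterations of a run from the zero flow, over all networks with $m$ arcs and integer capacities of average at most $U$. Let $I_{\rm mon}(m,U)$ be the same maximum over monotone runs.

**Theorem 8:** For all $m,U\ge1$,

$$I_{\rm mon}(m,U)\le\tfrac14\,m\log_2U+O\big(m(1+\sqrt{\ln U})\big).$$

As $m$ and $U$ both tend to infinity, at arbitrary relative speeds,

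$$I_{\rm mon}(m,U)=\big(\tfrac14+o(1)\big)\,m\log_2U,\qquad I(m,U)=(1+o(1))\,m\ln U.$$

For the lower bounds we must pass from real to integer capacities without losing any pace. Rounding, as in [5], could destroy the ties on which our runs depend. We use the following statement instead, proved in the Appendix.

**Proposition 9:** Suppose that a network with $m_1$ arcs has a periodic run of pace $\pi$. For all large $U$, its arcs can be given positive integer capacities at most $U$ so that some run from the zero flow has at least $\pi m_1\ln U-O(1)$ iterations. The implied constant depends on the given run. If the given run is monotone, so is the new one.

**Proof of Theorem 8:** Initially $v^*-v^0\le mU$. Once $v^*-v^h\le m$, at most $m$ iterations remain, since the amounts are integers. So (9) with $L=\ln U$ gives the bound on $I_{\rm mon}$. In the same way (2) gives $I(m,U)\le m\ln U+m+1$.

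For the lower bounds, fix a run from Proposition 2 or Proposition 3, with $m_1$ arcs and pace $\pi$, and apply Proposition 9. Take $\lfloor m/m_1\rfloor$ copies of the integer network, sharing only $s$ and $t$. Add arcs $(s,t)$ of capacity $1$ to reach $m$ arcs.

Every elementary $(s,t)$-path lies in one of these parts. Hence we obtain a run of Capacity by always advancing the run of a part whose next amount is largest. It is monotone if the runs of the parts are. Its length is at least

$$\lfloor m/m_1\rfloor\big(\pi m_1\ln U-O(1)\big)=(\pi-o(1))\,m\ln U.$$

The pace can be taken greater than any number below $1/\ln16$ in the monotone case, and greater than any number below $1$ in general. Since $\ln U/\ln16=\frac14\log_2U$, the theorem follows. ∎

The proof shows that Theorem 8 is unchanged if $U$ bounds the largest capacity rather than the average, or if any feasible integer initial flow is allowed.

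## Appendix: Proof of Proposition 9

Let $\ell,k$ be the parameters of the periodic run. A *test number* of iteration $h$ is a difference of two of the numbers

$$0,\qquad\delta_h,\qquad\delta_{h+1},\qquad c_{x^{h-1}}(a)\quad(a\in\hat A).$$

The signs of the test numbers (positive, zero or negative) certify that $x^{h-1}$ is feasible and that the path of iteration $h$ has largest capacity, equal to $\delta_h>0$. They also decide whether $\delta_h\ge\delta_{h+1}$.

Let $\Gamma$ be the additive group generated by all test numbers. It contains the capacities and all the values $x^h(a)$. Suppose that an additive map $\varphi:\Gamma\to\mathbb Z$ preserves the signs of the test numbers of iterations $1,\dots,h_1$. Then the capacities $\varphi(c(a))$ are positive integers, and $\varphi(x^0),\dots,\varphi(x^{h_1})$ is the beginning of a run for them. We now construct such a map.

By periodicity, for all large $h$ the difference between $x^h$ and the limit flow is multiplied by $r^k$ when $h$ increases by $\ell$. The same holds for $\delta_h$. Consequently there is a finite set $D$ of real numbers such that each test number of any iteration $h$ either belongs to $D$ or has the form

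$$\beta+r^{ki}\gamma,\qquad\beta,\gamma\in D,\quad i\in\mathbb Z,\quad0\le i\le h/\ell.\tag{10}$$

After adding to $D$ the test numbers of finitely many more iterations, we may require in (10) that either $\beta=0$ or $r^{ki}|\gamma|\le|\beta|/4$.

Choose a basis of the vector space spanned by $D$ over the field $\mathbb Q(r)$, and send its elements to sufficiently close rational numbers. This defines a $\mathbb Q(r)$-linear map $\psi$ into $\mathbb Q(r)$ such that

$$|\psi(z)-z|\le|z|/10\qquad(z\in D).$$

Choose a positive integer $M$ with $M\psi(D)\subseteq\mathbb Z[r]$.

Write $\xi^\dagger$ for the algebraic conjugate of $\xi\in\mathbb Q(r)$, so that $r^\dagger=-1/r$, and write $\operatorname{Tr}\xi=\xi+\xi^\dagger$. For a positive integer $n$, define

$$\varphi(z)=\operatorname{Tr}\big(Mr^{-kn}\psi(z)\big).$$

Since $1/r=1+r$ lies in $\mathbb Z[r]$, the additive map $\varphi$ takes integer values on $\Gamma$. For $z\in D$,

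$$\varphi(r^{ki}z)=Mr^{-k(n-i)}\Big(\psi(z)\pm r^{2k(n-i)}\psi(z)^\dagger\Big).$$

As $D$ is finite, there is an integer $i_1$, independent of $n$, with the following property. For $z\in D$ and $0\le i\le n-i_1$, the number $\varphi(r^{ki}z)$ equals $Mr^{-kn}\cdot r^{ki}z$ up to a relative error of at most $1/5$.

Let $n$ be large. Then $\varphi$ preserves the signs of the elements of $D$. It also preserves the sign of (10) when $i\le n-i_1$. This is immediate if $\beta=0$. Otherwise it follows from $\frac45|\beta|>\frac65\cdot\frac14|\beta|$. So we may take $h_1=\ell(n-i_1)$.

The integer capacities are $O(r^{-kn})$. They are at most $U$ for some

$$n=\frac{\ln U}{k\ln(1/r)}-O(1),$$

and then $h_1=\pi m_1\ln U-O(1)$.

Keep the first $h_1-1$ iterations, and complete the run by a labeling method as in Section 1. The first amount of this completion is $\varphi(\delta_{h_1})$, and its amounts never increase. Hence the whole run is monotone if the given one is. ∎
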